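\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mms}{\operatorname{MMS}}

\title{1-out-of-$(n+1)$ Maximin-Share Allocations Always Exist\\
for Five and Six Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every instance with $n\leq6$ agents and nonnegative additive valuations has a
complete 1-out-of-$(n+1)$ maximin-share allocation.  This was known for
$n\leq4$.  The result lowers the best known denominator from $7$ to $6$ for five
agents and from $8$ to $7$ for six agents.  Both new values are optimal, because
exact maximin-share allocations need not exist.  The proof runs Lone Divider
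along minimal violations of Hall's condition, which lets a waiting agent help
choose the bundle that is removed.  Its main ingredients are a weight
certificate for residual sets that cannot be split four ways and a repair lemma
that produces five-way splits.
\end{abstract}

\section{Introduction}

An agent's 1-out-of-$d$ maximin share (MMS) is the value she can secure by
dividing a set of indivisible goods into $d$ bundles and keeping the worst one.
With $n$ agents the natural choice is $d=n$.  For every $n\geq3$, however, there
are additive instances in which these shares cannot all be met~\cite{KPW}.  The
next candidate, $d=n+1$, goes back to Budish~\cite{Budish}.  Kurokawa, Procaccia,
and Wang asked whether it can always be met under additive valuations~\cite{KPW}.

Several sufficient denominators are known for general $n$.  Hosseini, Searns,
and Segal-Halevi obtained $\lfloor3n/2\rfloor$~\cite{HSS}, and Akrami, Garg,
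Sharma, and Taki obtained $4\lceil n/3\rceil$~\cite{AGST}.  For large $n$, Ezra
and Garbuz reached $n+O(\sqrt{n\log n})$~\cite{EG}, and Feige and Grinberg
reached $n+O(\log^2n)$~\cite{FG}.  In the other direction, Farhat showed that
$n+1$ fails once $n$ is sufficiently large~\cite{Farhat}.  The question is
therefore for which $n$ the denominator $n+1$ suffices.

Schwerdtfeger proved that it suffices for four agents~\cite{Sch}, and to our
knowledge no larger case has been settled.  The bounds above give denominator
$7$ for five agents and $8$ for six agents.  We prove that $n+1$ suffices in both
cases, which determines the optimal denominator for five and for six agents.

We build on the Lone Divider method with envy-free matchings~\cite{AS}, as
developed in~\cite{HSS,Sch}.  A divider cuts the remaining goods into bundles she
accepts, and some of these are handed out in such a way that all waiting agents
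reject them.  The four-agent proof shows that \emph{any} rejected bundle with
exactly one top-ranked good may be removed.  This is false for five agents.
Suppose an agent sees twelve goods of value $0.49$ and six of value $0.02$, so
that her 1-out-of-6 share is one.  She rejects a bundle made of one large good
and all six small goods.  Yet the eleven goods left after its removal form only
three acceptable bundles, and she needs four.

Our remedy is to choose among rejected bundles.  A minimal violation of Hall's
condition consists of $k+1$ bundles wanted by only $k$ agents, and any one of
these bundles may stay behind.  For five agents, one of two candidate removals
always leaves the next divider four acceptable bundles.  For six agents, the
first removal must serve two later dividers.  One needs five bundles
immediately, and the other needs four after a further removal.  We show that a
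suitable family of three or four candidates contains one that serves the first
purpose, while each agent rules out at most one candidate for the second.  An
exchange argument reconciles the two requirements.

The filling rule and the inequality for two non-anchor goods in
Section~\ref{sec:fill} are adapted from~\cite{Sch}.  Weight arguments are a
standard tool in bin packing and covering, and the intersections of two agents'
partitions were used for three agents by Feige and Norkin~\cite{FN}.

\section{Model}

There are agents $1,\ldots,n$ and a finite set $M$ of goods.  Each agent $i$ has
values $v_i(g)\geq0$, and $v_i(S)=\sum_{g\in S}v_i(g)$ for $S\subseteq M$.
Partitions may have empty parts.  Define
\[
  \mms_i^d(M)=\max_{(P_1,\ldots,P_d)}\ \min_{1\leq j\leq d}v_i(P_j),
\]
where the maximum ranges over the partitions of $M$ into $d$ parts.  A complete
1-out-of-$d$ MMS allocation is a partition $(A_1,\ldots,A_n)$ of $M$ with
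$v_i(A_i)\geq\mms_i^d(M)$ for all $i$.

\begin{theorem}[1-out-of-$(n+1)$ MMS for at most six agents]\label{thm:main}
Let $n\leq6$.  For every finite set $M$ and all nonnegative additive valuations
$v_1,\ldots,v_n$, there is a partition $(A_1,\ldots,A_n)$ of $M$ with
\[
  v_i(A_i)\geq\mms_i^{n+1}(M)\qquad(i=1,\ldots,n).
\]
\end{theorem}

\section{Proof}

After a standard reduction, Sections~\ref{sec:fill}--\ref{sec:ahead} study which
removals a single agent can tolerate.  Section~\ref{sec:match} combines these
statements into an allocation.

\subsection{Normalization and ordering}

Call an instance \emph{normalized} if its goods can be ranked $g_1,\ldots,g_m$ so
that $v_i(g_1)\geq\cdots\geq v_i(g_m)$ for all $i$, and every agent has a
partition of $M$ into $n+1$ \emph{cells} of value exactly one.  The following
reduction is well known~\cite{BL,AGST,Sch}.

\begin{lemma}[Reduction]\label{lem:reduction}
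It suffices to show that in every normalized instance each agent can receive
value at least one.
\end{lemma}

\begin{proof}
If all shares are zero, any allocation works.  Otherwise replace the valuation of
each zero-share agent by that of a positive-share agent.  For each agent, fix an
optimal $(n+1)$-partition and divide the value of each good by the value of its
part.  A bundle of new value at least one meets her original share.  Sorting each
agent's new values in nonincreasing order gives a normalized instance.

Given an allocation of the sorted instance, let the owners of $g_1,g_2,\ldots$ in
turn pick a remaining original good of greatest new value.  The $k$th pick is
worth at least the picker's $k$th largest value, so nobody loses.
\end{proof}

From now on the instance is normalized and the cells are fixed.  An agent
\emph{accepts} a set of value at least one and \emph{rejects} all other sets.  An
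\emph{$r$-split} of a set is a partition of it into $r$ bundles that she accepts.

\subsection{Anchors and filling}\label{sec:fill}

Until Section~\ref{sec:match} we consider one agent, with valuation $v$.  Her
\emph{anchors} are those goods among $g_1,\ldots,g_n$ that she values above
$1/2$.  In contrast to~\cite{Sch}, the anchors depend on the agent.  All other
goods are \emph{fillers}.  A set of value at most one contains at most one
anchor.  A split is \emph{separated} if none of its bundles contains two anchors.
Put
\[
  \mu=\min\{1/2,\ 1-v(g_{n+1})\}.
\]

\begin{lemma}[Sizes]\label{lem:sizes}
Every anchor has value at least $1-\mu$, every filler has value at most $1-\mu$,
and at most one filler has value above $\mu$.  If there are fewer than $n$
anchors, then $\mu=1/2$.
\end{lemma}

\begin{proof}
This is immediate if $v(g_{n+1})\leq1/2$.  Otherwise there are $n$ anchors, and
each cell contains exactly one of $g_1,\ldots,g_{n+1}$.  Every later good then
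has value at most $1-v(g_{n+1})=\mu$.
\end{proof}

We use two consequences throughout.  Any two fillers have total value at most
one.  If a set of value at most one contains an anchor, then its fillers have
total value at most $\mu$.

To \emph{fill} a set $X$, start $r$ bins with disjoint, possibly empty
\emph{cores} in $X$, each of value at most one.  The rest of $X$ is the
\emph{supply}.  Complete the first $r-1$ bins in turn by adding supply goods,
singly or in groups, until the bin is accepted.  The last bin receives the
remaining supply.  The \emph{deficit} of a core $K$ is $1-v(K)$, and the
\emph{overshoot} of a completed bin $A$ is $v(A)-1$.

\begin{lemma}[Filling]\label{lem:fill}
Let $v(X)\geq r+1$.  A filling rule under which the overshoots of the completed
bins among the first $r-1$ always total at most one produces an $r$-split.  In
particular, a set of value at least $3$ has a $2$-split, and a set of value at
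least $4$ with at most three anchors has a $3$-split.
\end{lemma}

\begin{proof}
If the supply ran out before bin $k\leq r-1$ was complete, then
$v(X)<(k-1)+1+1+(r-k)=r+1$.  So the first $r-1$ bins are completed.  They use
value at most $r$, leaving at least one for the last bin.

If goods are added singly, each overshoot is at most the value of the last good
added.  For $r=2$ use empty cores.  For $r=3$ place the anchors in distinct
cores, so that the overshoots are bounded by the values of two distinct fillers.
\end{proof}

A choice between two removals lets us tolerate a fourth anchor.

\begin{lemma}[Choice for three bundles]\label{lem:three}
Let $R$ have value at least $5$ and at most four anchors.  If $B,B'\subseteq R$
are disjoint and rejected, then $R\setminus B$ or $R\setminus B'$ has a
$3$-split.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fill}, we may assume that $R$ has four anchors, none of them in
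$B\cup B'$.  Let their deficits be $\delta_1\leq\cdots\leq\delta_4$, with sum
$\Delta$.  The fillers of $R$ have value at least $1+\Delta$.  Two anchors form
an accepted bundle, so it suffices to find, in one of the two residual sets,
disjoint sets of fillers of values at least $\delta_1$ and $\delta_2$.  Let $g$
be a most valuable filler of $R$.  By symmetry assume $g\notin B$.

Suppose $v(g)<\delta_2$.  The fillers of $R\setminus B$ have value above
$\Delta$.  A minimal subset of value at least $\delta_1$ has value below
$\delta_1+\delta_2$ and leaves at least $\delta_2$.

Suppose $v(g)\geq\delta_2$.  If the fillers of $R$ outside $B\cup\{g\}$ have
value at least $\delta_1$, use them and $g$.  Otherwise
$v(B)>1-v(g)+\Delta-\delta_1$.  Each good of $B$ has value at most $1-v(g)$, so a
minimal subset of $B$ of value at least $\delta_1$ leaves more than
$\Delta-2\delta_1\geq\delta_2$ in $B$.  Both sets lie in $R\setminus B'$.
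\end{proof}

\subsection{Four-way residual partitions}

The example in the introduction left eleven goods, no two of which were
acceptable.  We show that a similar structure is always present when a four-way
split fails.

Call a set $Z$ \emph{blocked} if it has value at least $5$, at most four anchors,
and no $4$-split.  Let $\varphi$ be the largest value of a filler in $Z$.  An
anchor $a\in Z$ is \emph{heavy} if $v(a)+\varphi\geq1$, and \emph{light}
otherwise.  Let $h$ be the number of heavy anchors.  Give weight $2$ to each
heavy anchor, weight $1$ to the $11-2h$ highest-ranked other goods of $Z$ (to all
of them, if there are fewer), and weight $0$ to the rest.  Write $w$ for this
additive weight, $N$ for the set of goods of weight zero, and $\nu=v(N)$.  Then
$w(Z)\leq11$, and $N$ contains no anchor.

\begin{lemma}[Weight certificate]\label{lem:weights}
Let $Z$ be blocked, and let $S\subseteq Z\setminus N$ have $w(S)\leq2$.  Then
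$v(S)<1-\nu$, except possibly when $h=4$ and $S$ consists of two fillers.
\end{lemma}

\begin{proof}
By adding fillers of value zero, assume $w(Z)=11$.

There is at most one light anchor.  Indeed, two light anchors complete a bin with
overshoot below $1-2\varphi$.  Place the other anchors in distinct cores and
complete two more bins with fillers, each with overshoot at most $\varphi$.
Lemma~\ref{lem:fill} would then give a $4$-split.  It follows that
\begin{equation}\label{eq:pair}
  \text{any two goods of $Z$ other than heavy anchors have total value at most one.}
\end{equation}

Suppose that $S$ is not the stated exception and that $S\cup N$ is accepted.  If
$w(S)\leq1$, enlarge $S$ to a pair of weight-one goods when $h\leq3$, and replace
it by a heavy anchor when $h=4$.  Now $w(S)=2$, and $Z\setminus S$ has weight $9$
and at most three heavy anchors.  Let $x_1,x_2,x_3$ be its three lowest-ranked
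goods of weight one, in nonincreasing order of value.  Its other goods of
positive weight form three cores, each a heavy anchor or a pair of weight-one
goods.  Order these cores so that their deficits satisfy
$d_1\geq d_2\geq d_3\geq0$.

If $v(x_j)\geq d_j$ for all $j$, we obtain a $4$-split with $S\cup N$ as the
fourth bundle.  So let $k$ be the first index with $\gamma:=v(x_k)<d_k$.  Take
$S$ as the fourth core, and use the supply $\{x_1,x_2,x_3\}\cup N$ in rank order.
Each bin $j<k$ has overshoot $v(x_j)-d_j\leq v(x_j)-\gamma$.  Each bin $j$ with
$k\leq j\leq3$ has overshoot at most $\gamma$.

For $k=2$ and $k=3$, the overshoots total at most $v(x_1)+v(x_2)\leq1$,
by~\eqref{eq:pair}.  For $k=1$ they total at most $3\gamma$.  If the first core
is a pair, then $3\gamma\leq(1-d_1)+\gamma<1$.  If it is a heavy anchor, then
$\varphi\geq d_1>\gamma$, so a filler of value $\varphi$ lies in another core.
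Take that filler out of its core and use it to complete the first bin.  The
overshoots now total at most
$(\varphi-d_1)+2\gamma\leq\varphi+\gamma\leq1$.  In every case
Lemma~\ref{lem:fill} gives a $4$-split, a contradiction.
\end{proof}

A set of weight at most $2k$ can be divided into $k$ sets of weight at most two.
At most one of them is exceptional, since only three goods have weight one when
$h=4$.  An exceptional pair has value at most one.  Hence, for integers $k\geq2$,
\begin{equation}\label{eq:blocks}
  S\subseteq Z\setminus N,\quad w(S)\leq2k
  \quad\Longrightarrow\quad v(S)<k-(k-1)\nu.
\end{equation}
Taking $k=4$ and then passing to complements, we obtain for all $S\subseteq Z$
\begin{equation}\label{eq:small}
  w(S)\leq8\ \Longrightarrow\ v(S)<4,
  \qquad\qquad
  v(S)\leq1\ \Longrightarrow\ w(S)\leq2.
\end{equation}
These bounds already give what is needed for five agents.

\begin{lemma}[Choice for four bundles]\label{lem:four}
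Let $n=5$, and let $B,B'$ be disjoint rejected bundles whose complements each
contain at most four anchors.  Then $M\setminus B$ or $M\setminus B'$ has a
$4$-split.
\end{lemma}

\begin{proof}
Otherwise $Z=M\setminus B'$ and $Z'=M\setminus B$ are blocked.  Use primes for
the data of $Z'$, and assume by symmetry that $\nu\geq\nu'$.  By~\eqref{eq:small}
for $Z'$, the bundle $B'$ has at most two goods outside $N'$.  Choose four of the
six cells that avoid these goods.  Each meets $Z$ in a set of $w$-weight at most
two.  By~\eqref{eq:blocks}, their goods in $Z\setminus N$ have total value below
$4-3\nu$.  Their other goods lie in $N\cup N'$ and have value at most $2\nu$.
This is impossible, since four cells have value $4$.
\end{proof}

\subsection{Five-way residual partitions}

In this subsection and the next, $n=6$, so there are seven cells.  A rejected
bundle $C$ is \emph{admissible} if $M\setminus C$ has at most five anchors.  It
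is \emph{removable} if $M\setminus C$ has a separated $5$-split.

We obtain such a split by repairing two cells that lose little to $C$.  A pair of
cells $P_1,P_2$ is \emph{eligible} for $C$ if at most three anchors lie outside
$C\cup P_1\cup P_2$.  Its \emph{damage} is
$\theta=\max\{v(C\cap P_1),v(C\cap P_2)\}$.  A \emph{packet} is a set of fillers
outside $C\cup P_1\cup P_2$ with value at least $\theta$.  Packets may be empty
if $\theta=0$.

\begin{lemma}[Repair]\label{lem:repair}
Let $C$ be rejected, and fix an eligible pair.  If there are three disjoint
packets of total value at most $\mu$, or four of total value at most $2\mu$, then
$C$ is removable.
\end{lemma}

\begin{proof}
Let the packets be $Q_1,Q_2,\ldots$, with values $z_1\leq z_2\leq\cdots$.  With
four packets we may assume $z_1+z_2+z_3>\mu$, as otherwise three suffice.  In
both cases $z_1+z_2\leq\mu$ and every $z_j\leq\mu$.

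Fill $M\setminus C$ using the cores $P_1\setminus C$ and $P_2\setminus C$,
followed by three cores that hold the other anchors, at most one each.  Complete
the first two bins with $Q_1$ and $Q_2$.  Their overshoots are at most $z_1$ and
$z_2$.  By Lemma~\ref{lem:fill}, it remains to bound the total overshoot $o$ of
bins three and four by $1-z_1-z_2$.

Make a list of the remaining supply: first the fillers outside the packets, then
$Q_4$ if present, and finally $Q_3$.  Each packet counts as one entry.  Every
entry has value at most $1-\mu$, and any two have total value at most one.  At
each step, use the last entry if it completes the current bin, and otherwise use
the first entry.  Suppose the last entry has value $z$ when a bin is completed.
The overshoot is at most $z$ if that entry is used, and at most $v(x)-z$ if a
different entry $x$ is used.

If either bin needs no entry, then $o\leq1-\mu\leq1-z_1-z_2$.  Otherwise there
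are three possibilities.
\begin{itemize}
\item Neither bin is completed by $Q_3$.  Then $o\leq1-2z_3\leq1-z_1-z_2$.
\item Bin four is completed by $Q_3$.  Then
  $o\leq(1-\mu-z_3)+z_3\leq1-z_1-z_2$.
\item Bin three is completed by $Q_3$.  With three packets,
  $o\leq z_3+1-\mu\leq1-z_1-z_2$.  With four packets, the list is now empty or
  ends in $Q_4$, so
  \[
    o\leq z_3+\max\{z_4,\ 1-\mu-z_4\}\leq\max\{z_3+z_4,\ 1-\mu\}\leq1-z_1-z_2.
  \]
\end{itemize}
Bin three alone has overshoot at most $1-\mu$, so the required bound holds
throughout the filling.  The supply contains no anchor, so the resulting split is
separated.
\end{proof}

Call a family of pairwise disjoint admissible bundles \emph{ample} if it has four
members, or if it has three members and the fillers in any two of them have total
value at most $2\mu$.  For example, three disjoint rejected bundles that each
contain an anchor form an ample family.

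\begin{lemma}[Selection]\label{lem:select}
Every ample family has a removable member.
\end{lemma}

\begin{proof}
Every admissible bundle has an eligible pair.  Choose a member $C$ and an
eligible pair $P_1,P_2$ with the least possible damage $\theta$.  Let $C'$ be
another member, and call a cell $P$ \emph{low} if $v(C'\cap P)<\theta$.  No two
low cells form an eligible pair for $C'$.

Suppose at most one cell is low.  Then $C'$ meets four cells other than $P_1,P_2$
in sets of value at least $\theta$.  If $C'$ has no anchor, admissibility gives
$\mu=1/2$, and these are four packets of total value below $2\mu$.  If $C'$ has
an anchor, three of the sets avoid it, and their total value is at most $\mu$.
In both cases Lemma~\ref{lem:repair} applies.

We may therefore assume that every $C'\neq C$ has at least two low cells.  Mark
the cells that contain an anchor outside $C'$, and choose two low cells with as
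many marks as possible.  This pair is not eligible for $C'$, so at least four
other cells are marked.  There are at most five marks, so the pair includes an
unmarked cell.  By its choice, none of the other marked cells is low.  At least
two of them differ from $P_1,P_2$, and their intersections with $C'$ are packets.

Thus each $C'\neq C$ supplies two packets.  If the family has three members, we
get four packets of total value at most $2\mu$.  If it has four members, we get
six packets, each inside a cell other than $P_1,P_2$ that contains an anchor.
There are at most four such cells, since the pair is eligible and $C$ has at most
one anchor.  So one cell holds three packets, or two cells hold two each.  The
fillers of each such cell have value at most $\mu$, and Lemma~\ref{lem:repair}
applies again.
\end{proof}

\subsection{Looking one round ahead}\label{sec:ahead}

A rejected bundle $C$ is \emph{unsafe} if $M\setminus C$ has a partition
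$(R_0,B,B')$ such that $B$ and $B'$ are rejected, $R_0$ has at most three
anchors, and neither
\[
  Z=R_0\cup B\qquad\text{nor}\qquad Z'=R_0\cup B'
\]
has a $4$-split.  Otherwise $C$ is \emph{safe}.  An unsafe bundle is admissible,
because $B$ and $B'$ have at most one anchor each.

Fix an unsafe $C$ and such a partition.  Both $Z$ and $Z'$ are blocked.  Let
$w,N,\nu,h$ be the data of $Z$, use primes for those of $Z'$, and name the two
sets so that $\nu\geq\nu'$.  Extend $w$ to $M\setminus C$ by setting $w=w'$ on
$B'$.  Call the goods of positive weight \emph{solid}, and let $D$ be the set of
all other goods of $M\setminus C$.  Then $D$ consists of fillers, and
\[
  v(D)\leq\nu+\nu'\leq2\nu.
\]
For a union $U$ of cells, write $s(U)=v(U\cap(C\cup D))$ for the value of its
nonsolid goods.

\begin{lemma}[Structure of an unsafe bundle]\label{lem:structure}
With this notation, the following hold.
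\begin{enumerate}
\item[(a)] Every subset of $M\setminus C$ of value at most one has weight at most
  two.
\item[(b)] If $h\leq3$, the cells can be partitioned into six groups, each with
  $s>\nu$.
\item[(c)] If $h=4$, the cell of each heavy anchor of $Z$ has no other solid good
  and has $s>\nu$.
\item[(d)] Every union of five cells has $s>2\nu+v(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the set of solid goods in $B'$.  By~\eqref{eq:small}, $w(E)\leq2$, so
$w(M\setminus C)\leq13$.  Since $v(R_0)>4$, the set $R_0$ has weight at least $9$
under both $w$ and $w'$.  Its anchors contribute at most $6$.  Hence its three
highest-ranked fillers have weight one under both.  Let $F$ be the set of these
three fillers.

(a) Since $v(M\setminus C)>6$, it suffices by complementation to show that every
$S\subseteq M\setminus C$ with $w(S)\leq10$ has $v(S)\leq5$.  If
$w(S\cap Z)\leq8$, then $v(S)<4+v(B')<5$.  If $S\cap E=\varnothing$, then
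\eqref{eq:blocks} gives $v(S)<5-4\nu+v(D)\leq5$.

In the remaining case, $w(S\cap Z)=9$ and $S\cap E=\{y\}$ with $w(y)=1$.  As
$w(Z\setminus S)\leq2$, the set $S$ contains some $f\in F$.  The good $y$ is a
filler or a light anchor of $Z'$, so $v(f)+v(y)\leq1$.  The other solid goods of
$S$ lie in $Z$ and have weight $8$.  Therefore $v(S)<1+(4-3\nu)+2\nu\leq5$.

(b) By~(a), the solid goods of any cell have weight at most two.  So every cell
disjoint from $E$ has $s>\nu$, by Lemma~\ref{lem:weights}.  If $E$ lies within
one cell, group that cell with any other.  If $E$ meets two cells, group those
two.  Their solid goods outside $E$ have weight at most two, and $v(E)<1$, so
this group has $s>2-(1-\nu)-1=\nu$.  The other five cells form one group each.

(c) This follows from~(a) and Lemma~\ref{lem:weights}.

(d) It suffices to prove $s>3\nu+\nu'$.  If $h\leq3$, any five cells include four
whole groups, so $s>4\nu$.  Let $h=4$.  The solid goods of the three cells not
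covered by~(c) are exactly $F\cup E$.  These goods lie in $Z'\setminus N'$ and
have the same weights under $w$ and $w'$.  By~\eqref{eq:blocks} for $Z'$, any of
them with total weight at most four have value below $2-\nu'$.  So any two of the
three cells together have $s>\nu'$.  All three together have $s>\nu+\nu'$,
because one good of $F$ has value below $1-\nu$ and the rest of $F\cup E$ has
weight at most four.  Five cells include four, three, or two of the cells
in~(c), and in each case $s>3\nu+\nu'$.
\end{proof}

\begin{lemma}[At most one unsafe bundle]\label{lem:unique}
Of two disjoint rejected bundles, at least one is safe.
\end{lemma}

\begin{proof}
Suppose $C_1,C_2$ are both unsafe, with data $D_1,\nu_1$ and $D_2,\nu_2$, where
$\nu_1\geq\nu_2$.  By Lemma~\ref{lem:structure}(a) for $C_2$, the bundle $C_1$
has at most two goods outside $D_2$.  Some five cells avoid these goods.  They
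meet $C_1\cup D_1$ in a set of value at most
$v(D_2)+v(D_1)\leq2\nu_1+v(D_1)$.  This contradicts
Lemma~\ref{lem:structure}(d) for $C_1$.
\end{proof}

The bundle found by Lemma~\ref{lem:select} might be the unsafe one.  The next
lemma supplies a replacement.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $C,C',C''$ be pairwise disjoint admissible bundles.  If $C$ is unsafe, then
$C'$ or $C''$ is removable.
\end{lemma}

\begin{proof}
Use the notation above for $C$.  Since $v(D)\leq2\nu$, we may assume
$v(C'\cap D)\leq\nu$.  We show that $C'$ is removable.

Call a cell \emph{clean} if it contains no solid good of $C'$.  By
Lemma~\ref{lem:structure}(a), at least five cells are clean.  For a union $U$ of
cells, put $Q(U)=(U\cap(C\cup D))\setminus C'$.  If $s(U)>\nu$ and $P$ is a clean
cell outside $U$, then
\begin{equation}\label{eq:packet}
  v(Q(U))>\nu-v(C'\cap D\cap U)\geq v(C'\cap P).
\end{equation}

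\emph{Suppose $h\leq3$.}  Choose clean cells $P_1,P_2$ containing as many anchors
outside $C'$ as possible.  Either they contain two of the at most five such
anchors, or all the others lie in the at most two cells that are not clean.  So
the pair is eligible for $C'$.  Consider the six groups of
Lemma~\ref{lem:structure}(b).

If $C$ has no anchor, then $\mu=1/2$.  Choose four groups $U$ that avoid
$P_1,P_2$.  By~\eqref{eq:packet}, the sets $Q(U)$ are packets.  The two unchosen
groups each have $s>\nu$, so the packets have total value at most
$v(C)+v(D)-2\nu<2\mu$.

If $C$ has an anchor, set aside the group containing it.  Among the other five,
choose three groups $U$ that avoid $P_1,P_2$.  The fillers of $C\cup D$ have
value at most $\mu+2\nu$, and more than $2\nu$ of this lies in the two unchosen
groups.  The three packets $Q(U)$ therefore have total value at most $\mu$.  In
both cases Lemma~\ref{lem:repair} applies.

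\emph{Suppose $h=4$.}  Let $a_1,\ldots,a_4$ be the heavy anchors of $Z$, with
cells $U_1,\ldots,U_4$ and deficits $\delta_1\leq\cdots\leq\delta_4$.  By
Lemma~\ref{lem:structure}(c), $s(U_k)=\delta_k>\nu$.  The three solid fillers of
$Z$ have value at most $1+\mu$, so
\[
  5\leq v(Z)\leq4-(\delta_1+\cdots+\delta_4)+(1+\mu)+\nu.
\]
Hence any three of the deficits sum to less than $\mu$.

If $C'$ contains some $a_k$, then it has no other solid good, and every cell
except $U_k$ is clean.  At most two anchors lie outside $U_1\cup\cdots\cup U_4$,
since $C'$ is admissible.  Choose two of the other three cells so as to include
these anchors.  This pair is eligible for $C'$.  The sets $Q(U_j)$ with $j\neq k$
are three packets of total value below $\mu$, and Lemma~\ref{lem:repair} applies.

Otherwise all four cells $U_k$ are clean.  Fill $M\setminus C'$ with the cores
$U_3\setminus C'$, $U_4\setminus C'$, $\{a_1\}$, $\{a_2\}$, and a fifth core
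holding the remaining anchor, if any.  By~\eqref{eq:packet}, the sets $Q(U_1)$
and $Q(U_2)$ complete the first two bins, with overshoots at most $\delta_1$ and
$\delta_2$.  Complete the next two bins with the remaining fillers in rank order.
If the bin of $a_k$ takes a single filler $x$, its overshoot is $v(x)-\delta_k$.
If it takes more, its overshoot is below $\delta_k$.  So for $k=1,2$, this
overshoot plus $\delta_k$ is either the value of a filler used in that bin or
less than $2\delta_k<\mu$.  By Lemma~\ref{lem:sizes}, the total overshoot never
exceeds one.  Lemma~\ref{lem:fill} gives a separated $5$-split.
\end{proof}

\subsection{Envy-free matching and completion}\label{sec:match}

We return to the full set of agents.  Let $H_i$ be the set of anchors of agent
$i$.  These sets are initial segments of the ranking, so we may number the agents
with
\[
  H_1\supseteq H_2\supseteq\cdots\supseteq H_n.
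\]
A partition that separates one agent's anchors thus separates those of all
higher-numbered agents.

Matchings always pair agents with bundles they accept.  Given some agents and
disjoint bundles, a \emph{circuit of order $k$} is a family of $k+1$ bundles such
that exactly $k$ agents accept at least one of them, and any $k$ of the bundles
can be matched to these agents.  These are the circuits of the associated
transversal matroid.  If the bundles cannot all be matched to distinct agents,
then a minimal family violating Hall's condition is a circuit.

To \emph{serve} a circuit, give any $k$ of its bundles to its $k$ agents.  All
other agents reject those bundles, so this is an envy-free matching in the sense
of~\cite{AS}.  An agent who accepts every bundle belongs to every circuit.  In a
circuit of order one she is the only agent, and we may give her either bundle.

A \emph{position of size $r$} consists of $r$ agents and a set $R$ of goods that
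each of them values at least $r+1$.  It is \emph{solvable} if $R$ can be
partitioned among them so that each accepts her bundle.  The normalized instance
is a position of size $n$.  If one agent proposes an $r$-split, then either all
its bundles can be matched, which solves the position, or there is a circuit of
some order $k$ with $1\leq k<r$.  Serving it leaves a position of size $r-k$.

\begin{lemma}[Small positions]\label{lem:end}
A position of size $r$ with goods $R$ is solvable in each of these cases:
\begin{enumerate}
\item[(a)] $r\leq2$;
\item[(b)] $r=3$, and some agent has a $3$-split of $R$ or at most three anchors
  in $R$;
\item[(c)] $r=4$, some agent has a $4$-split of $R$, and another agent has at
  most four anchors in $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $r=1$ is trivial.  For $r=2$ and in~(b), Lemma~\ref{lem:fill} ensures an
$r$-split, and serving a circuit leaves a smaller position.  In~(c), use the
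given split.  A circuit of order at least two leads to~(a).  For a circuit of
order one, the second agent uses Lemma~\ref{lem:three} to choose the divider's
bundle, which leads to~(b).
\end{proof}

For six agents we isolate two ways to begin.  Call a bundle \emph{private} if
agent~1 accepts it and all other agents reject it.

\begin{lemma}[Starting with a larger circuit]\label{lem:large}
Let $n=6$.  Suppose agent~1 has a $6$-split of $M$ with at most one good of $H_2$
in each bundle.  If this split contains a circuit of order at least two, the
instance is solvable.
\end{lemma}

\begin{proof}
Agent~1 belongs to the circuit.  If its order is at least three, serve it and
apply Lemma~\ref{lem:end}(a) or~(b).  Otherwise let its bundles be $B_1,B_2,B_3$,
and fix an agent outside it.  By Lemma~\ref{lem:unique}, we may assume that $B_1$
is safe for her.  The three bundles outside the circuit contain at most three of
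her anchors.  So she has a $4$-split of $M\setminus(B_1\cup B_j)$ for some
$j\in\{2,3\}$.  Serve the circuit with $B_1$ and $B_j$, and apply
Lemma~\ref{lem:end}(c).
\end{proof}

\begin{lemma}[Starting with a private bundle]\label{lem:private}
Let $n=6$ and $2\leq i_1<i_2<i_3<i_4\leq6$.  If some family of private bundles is
ample for agent $i_1$, the instance is solvable.
\end{lemma}

\begin{proof}
All members of the family are admissible for $i_2$ and $i_3$ as well.  We first
find a member $C^*$ and agents $i<j$ in $\{i_1,i_2,i_3\}$ such that $C^*$ is
removable for $i$ and safe for $j$.  Lemma~\ref{lem:select} gives a member $C$
that is removable for $i_1$.  If $C$ is safe for $i_2$ or $i_3$, take $C^*=C$.
Otherwise Lemma~\ref{lem:exchange} gives another member that is removable for
$i_2$, and Lemma~\ref{lem:unique} shows that it is safe for $i_3$.

Give $C^*$ to agent~1.  In the resulting position of size five, let $i$ propose
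her separated $5$-split.  We may assume that it contains a circuit.  If the order
is at least two, serve it.  At most three agents remain.  If exactly three
remain, one of them is $i_3$ or $i_4$, and she has at most three anchors in the
three remaining bundles.  Lemma~\ref{lem:end}(a) or~(b) applies.

Now suppose the circuit consists of two bundles $B,B'$ accepted only by $i$ among
the five agents.  The union $R_0$ of the other three bundles has at most three
anchors of $j$.  Since $C^*$ is safe for $j$, she has a $4$-split of, say,
$R_0\cup B$.  Give $B'$ to $i$.  Agent $i_4$ has at most four anchors in
$R_0\cup B$, so Lemma~\ref{lem:end}(c) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}, we must solve the initial position.  Agent~1 has
$n+1$ cells and at most $n$ anchors.  Merging a cell without an anchor into
another cell gives her a separated $n$-split.  For $n\leq4$, Lemma~\ref{lem:end}
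finishes the proof.

Let $n=5$.  We may assume that this split contains a circuit.  If its order is at
least two, serve it and apply Lemma~\ref{lem:end}(a) or~(b).  If its order is
one, agent~2 uses Lemma~\ref{lem:four} to choose which of its two bundles agent~1
receives.  Then agent~2 has a $4$-split of the rest, agent~3 has at most four
anchors there, and Lemma~\ref{lem:end}(c) applies.

Let $n=6$.  Call the seven cells of agent~1 \emph{offers}.  Each offer contains
at most one good of $H_2$, and at least one offer contains none.  There are three
cases.

\smallskip
\emph{Case 1: at most two offers are private.}  Take an offer disjoint from
$H_2$.  If it is private, merge it with a nonprivate offer.  Otherwise merge it
with a private offer, or with any offer if none is private.  The resulting
$6$-split has at most one private bundle, so it has no circuit of order one.
Either all its bundles can be matched or Lemma~\ref{lem:large} applies.

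\smallskip
\emph{Case 2: at least four offers are private, or exactly three are private and
all three meet $H_2$.}  If three private offers meet $H_2$, they form an ample
family for agent~2.  Otherwise at least four offers are private and at least two
of them miss $H_2$.  Then $|H_2|\leq5$, so any four private offers form an ample
family for agent~2.  Apply Lemma~\ref{lem:private} to agents $2,3,4,5$.

\smallskip
\emph{Case 3: exactly three offers $C_1,C_2,C_3$ are private, and $C_3$ misses
$H_2$.}  Let $K_1,\ldots,K_4$ be the other offers.  Suppose first that they
cannot be matched to distinct agents in $\{2,\ldots,6\}$.  With respect to these
five agents they contain a circuit, whose order $k$ is at least one because no
$K_j$ is private.  Adding agent~1 and the bundle $C_1$ gives a circuit of order
$k+1$ in the split
\[
  (K_1,K_2,K_3,K_4,\ C_1,\ C_2\cup C_3).
\]
Lemma~\ref{lem:large} applies.

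So fix a matching of $K_1,\ldots,K_4$ to four of the agents $2,\ldots,6$.  Let
$X$ consist of the fifth of these agents and all those reachable from her by
alternating paths.  Switching along such a path makes any chosen member of $X$
the unmatched one.  Moreover, all members of $X$ reject the offers matched to
agents outside $X$.

If $|X|\leq3$, give $C_1$ to agent~1 and let the matched agents outside $X$ keep
their offers.  This leaves a position of size $|X|$.  Its goods are $C_2\cup C_3$
and $|X|-1$ other offers, so they include at most $|X|$ goods of $H_2$.
Lemma~\ref{lem:end} solves it.

Let $|X|\geq4$, and let $i_1<i_2<i_3<i_4$ belong to $X$.  If $i_1$ accepts the
union of two private offers, make her the unmatched agent and give her that
union.  Agent~1 takes the third private offer, and everyone is served.  Otherwise
$i_1$ rejects the union of any two private offers.  Then at most one private
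offer contains an anchor of hers, so she has at most five anchors and her
parameter $\mu$ is $1/2$.  Thus $\{C_1,C_2,C_3\}$ is ample for her, and
Lemma~\ref{lem:private} completes the proof.
\end{proof}

\begin{corollary}[Complete characterization for five and six agents]
Let $n\in\{5,6\}$ and let $d\geq1$ be an integer.  Every $n$-agent instance with
nonnegative additive valuations has a complete 1-out-of-$d$ MMS allocation if and
only if $d\geq n+1$.
\end{corollary}

\begin{proof}
Merging two parts of a partition shows that $\mms_i^d(M)$ is nonincreasing in
$d$.  So Theorem~\ref{thm:main} covers all $d\geq n+1$.  For every $n\geq3$ there
is an additive $n$-agent instance with no 1-out-of-$n$ MMS
allocation~\cite[Theorem~2.1]{KPW}.  That instance rules out all $d\leq n$.
\end{proof}

\section{Discussion}

The optimal denominator for additive goods is now known to be $n+1$ for
$3\leq n\leq6$.  The theorem can also be read as a statement about exact shares.
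In an additive instance with at most seven agents, one may exclude any prescribed
agent and give all the others their full maximin shares.  The argument starts
from optimal partitions, and we make no claim about running time.  Unlike the
four-agent proof in~\cite{Sch}, it has not been formalized in a proof assistant.

By Farhat's result~\cite{Farhat}, there is a least number of agents for which the
denominator $n+1$ fails.  Theorem~\ref{thm:main} shows that this number is at
least seven.  Our proof does not cover seven agents.  There the first removal
would have to permit a six-way split and also protect two later dividers, whereas
Lemmas~\ref{lem:unique} and~\ref{lem:exchange} look only one round ahead.

\end{document}
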